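\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\q}{\boldsymbol{q}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\x}{\boldsymbol{x}}
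\newcommand{\y}{\boldsymbol{y}}
\newcommand{\ze}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}

\title{A Scalar Identity Gives Linear Convergence of FISTA\\
for Denoiser-Driven Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\texttt{PnP-FISTA} and \texttt{RED-APG} reconstruct images by combining a
denoiser with the momentum step of \texttt{FISTA}. Sinha and Chaudhury proved
that, for linear inverse problems and a class of linear denoisers, both
algorithms converge globally and linearly whenever the momentum parameters tend
to one. We give a simpler proof, which uses only the spectral theorem and an
identity between two sums of two squares. The same argument shows that the
momentum parameters need not converge. When they lie in $[-1,1]$, it gives an
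explicit error bound at every iteration.
\end{abstract}

\section{Introduction}

An image denoiser can serve as the regularizer in an iterative reconstruction
algorithm. This is the principle behind Plug-and-Play (\texttt{PnP})
\cite{sreehari} and Regularization-by-Denoising (\texttt{RED}) \cite{romano}.
Both have accelerated versions, whose convergence is harder to study because the
momentum changes from one iteration to the next. For a quadratic loss and a
class of linear denoisers, Sinha and Chaudhury \cite[Theorem~3.5]{SC} showed
that the accelerated iterates converge linearly from any starting point. The
purpose of this note is to give a short and self-contained proof of their
theorem.

\subsection{PnP and RED}
Let $f$ be a loss function on $\RR^n$, let $\W$ be a denoiser, and let
$\{\alpha_k\}_{k\geqslant1}$ be real momentum parameters. Given a step size
$\gamma>0$ and a starting point $\y_1=\x_0$, the algorithm
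$\alpha$-\texttt{PnP-FISTA} computes, for $k\geqslant 1$,
\begin{equation}\label{pnp}
\x_k=\W\big(\y_k-\gamma\nabla f(\y_k)\big),\qquad
\y_{k+1}=\x_k+\alpha_k(\x_k-\x_{k-1}).
\end{equation}
Given $\lambda>0$, $L\geqslant1$ and starting points $\x_0,\bv_0$, the algorithm
$\alpha$-\texttt{RED-APG} computes, for $k\geqslant1$,
\begin{equation}\label{red}
\x_k=\prox_{\mu f}(\bv_{k-1}),\quad
\y_k=\x_k+\alpha_k(\x_k-\x_{k-1}),\quad
\bv_k=\theta\,\W\y_k+(1-\theta)\y_k,
\end{equation}
where $\mu=1/(\lambda L)$ and $\theta=1/L$. The standard \texttt{PnP-FISTA} and
\texttt{RED-APG} \cite{gavaskar,reehorst} use the sequence of Beck and Teboulle
\cite{BT}:
\begin{equation}\label{beck}
\alpha_k=\frac{t_k-1}{t_{k+1}},\qquad t_1=1,\qquad
t_{k+1}=\frac12\Big(1+\sqrt{1+4t_k^2}\Big).
\end{equation}

\subsection{Relation to prior work}
Without momentum, linear convergence of \texttt{PnP} with kernel denoisers
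follows from contractivity \cite{ACK,SKAC}. With momentum, the only proof we
know that covers every sequence $\alpha_k\to1$ is the original one \cite{SC}.
It first locates the spectrum of the momentum-free iteration matrix, by a
similarity transformation and a case analysis of equality in a norm bound. It
then lifts the iteration to $\RR^{2n}$ and computes the complex eigenvalues of
the limiting block matrix. Finally, it invokes the existence of a norm that
nearly attains the spectral radius \cite[Lemma~5.6.10]{HJ}, and treats the
actual iteration as a perturbation of its limit.

We keep the affine form of the updates and the similarity transformation from
\cite{SC}. One matrix inequality replaces the case analysis. One scalar
identity, valid for every value of $\alpha_k$, replaces the block matrix, its
eigenvalues, the adapted norm and the perturbation argument.

Another route starts from the strong convexity of the objective underlying
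\texttt{PnP} \cite{SCstrong} and applies a general theorem on accelerated
proximal gradient methods. Such theorems are available for
$\sup_k\alpha_k<1$ \cite{WCP}, for constant momentum in $[0,1)$ \cite{LW}, and
for sequences obeying Nesterov's rule \cite{BCL}. They allow nonquadratic
objectives, but their proofs are longer, and they do not cover all sequences
tending to one.

Our tools have a history. The reduction of a momentum method on a quadratic to
scalar recurrences is standard; see O'Donoghue and Cand\`es \cite[Sec.~4]{OC}.
So are Lyapunov functions that add a potential and a kinetic term \cite{BCL,CD}.
Closest to Lemma~\ref{lem:scalar} is the work on accelerated Landweber iteration
by Neubauer \cite{neubauer} and Kindermann \cite{kindermann}, who bound
solutions of the same recurrence for sequences of the form
$\alpha_k=(k-1)/(k+c)$. Kindermann uses Gegenbauer polynomials. Neubauer's
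argument, as we recall it (see also \cite{PR}), already contracts a sum of two
squares, with weights that depend on $k$ through the momentum rule.
Lemma~\ref{lem:scalar} should be seen as a fixed-weight version of that device.
Our contribution is the observation that fixed weights handle all the sequences
in \cite{SC} at once, and the short proof that results.

\subsection{Notations}
We write $\Sy^n$ for the real symmetric $n\times n$ matrices, $\I$ for the
identity and $\one$ for the vector of ones. For $\M,\N\in\Sy^n$, the relation
$\M\preceq\N$ (resp.\ $\M\prec\N$) means that $\N-\M$ is positive semidefinite
(resp.\ positive definite). The spectrum and spectral radius of $\M$ are
$\sigma(\M)$ and $\rho(\M)$, and $\fix(\M)=\ker(\I-\M)$. For $\M\succ\ze$, we
set $\|\x\|_{\M}=\|\M^{1/2}\x\|_2$. The point $\prox_{\mu f}(\bv)$ is the
minimizer of $\mu f(\x)+\frac12\|\x-\bv\|_2^2$.

\subsection{Organization}
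Section~\ref{sec:background} fixes the setting. Section~\ref{sec:analysis}
contains the proof and its corollaries, and Section~\ref{sec:examples} gives two
examples that show the limits of the result.

\section{Background}\label{sec:background}

Given a forward operator $\A\in\RR^{m\times n}$ and measurements $\bb\in\RR^m$,
the loss throughout is
\[
f(\x)=\tfrac12\|\A\x-\bb\|_2^2,
\]
so that
\begin{equation}\label{gradprox}
\nabla f(\y)=\A^\top(\A\y-\bb),\qquad
\prox_{\mu f}(\bv)=(\I+\mu\A^\top\A)^{-1}(\bv+\mu\A^\top\bb).
\end{equation}
The denoiser is a fixed matrix $\W\in\RR^{n\times n}$. As in \cite{SC}, it is
symmetric in the main theorem, and nonsymmetric denoisers are treated afterwards
(Section~\ref{sec:nonsym}). We use the hypothesis of \cite{SC} unchanged.

\begin{assumption}\label{ass}
The spectrum of $\W$ lies in $[0,1]$, and $\ker(\A)\cap\fix(\W)=\{\ze\}$.
\end{assumption}

The motivating examples are kernel denoisers. Let $\K\in\Sy^n$ be positive
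semidefinite, entrywise nonnegative and irreducible, with positive diagonal. Put
$\D=\diag(\K\one)$, $\N=\D^{-1/2}\K\D^{-1/2}$ and $c=1/\|\N\one\|_\infty$. The
nonlocal means denoiser and its symmetric variant \cite{sreehari} are
\[
\W_{\mathtt{NLM}}=\D^{-1}\K,\qquad
\W_{\mathtt{SYM}}=c\N+\diag(\one-c\N\one).
\]
We recall the following fact from \cite{SC,sreehari}. It is needed only for the
applications, and not for the main theorem.

\begin{proposition}\label{prop:kernel}
If $\A\one\neq\ze$, then $\W_{\mathtt{NLM}}$ and $\W_{\mathtt{SYM}}$ satisfy
Assumption~\ref{ass}.
\end{proposition}

\begin{proof}
The eigenvalues are real and nonnegative, since $\W_{\mathtt{NLM}}$ is similar
to $\N\succeq\ze$ and $\W_{\mathtt{SYM}}\succeq c\N$. Both matrices are
nonnegative and irreducible, with unit row sums. By the Perron--Frobenius
theorem \cite{HJ}, such a matrix has spectral radius $1$ and fixes only the
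multiples of $\one$. Of these, only $\ze$ lies in $\ker(\A)$.
\end{proof}

The condition $\A\one\neq\ze$ holds for inpainting with at least one observed
pixel, and for deblurring and superresolution with a nonzero nonnegative blur.

\section{Convergence Analysis}\label{sec:analysis}

We show that, in a suitable basis, each coordinate of the error follows its own
scalar recurrence, and that this recurrence has a geometrically decaying energy.

\subsection{Preliminaries}
A sequence $\{\x_k\}$ converges \emph{linearly} to $\x^*$ if
$\|\x_k-\x^*\|_2=O(\beta^k)$ for some $\beta\in(0,1)$. The convergence of an
algorithm is \emph{global} if it holds for every initialization.

\begin{lemma}\label{lem:scalar}
Let $p\in[0,1)$ and $\limsup_k|\alpha_k|\leqslant1$. If the real sequence
$\{u_k\}_{k\geqslant0}$ satisfies
\begin{equation}\label{scalar}
u_{k+1}=p\,\big(u_k+\alpha_k(u_k-u_{k-1})\big)\qquad(k\geqslant1),
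\end{equation}
then $u_k=O(\beta^k)$ for every $\beta>\sqrt p$.
\end{lemma}

\begin{proof}
Put
\[
E_k=(1-p)\,u_k^2+p\,(u_k-u_{k-1})^2,\qquad w_k=\alpha_k(u_k-u_{k-1}).
\]
Then $u_{k+1}=p(u_k+w_k)$ and $u_{k+1}-u_k=pw_k-(1-p)u_k$. In $E_{k+1}$, the
cross terms $\pm2p^2(1-p)u_kw_k$ cancel:
\begin{equation}\label{energy}
\begin{aligned}
E_{k+1}&=(1-p)\,p^2(u_k+w_k)^2+p\,\big(pw_k-(1-p)u_k\big)^2\\
&=p\,\big((1-p)\,u_k^2+p\,w_k^2\big)
\;\leqslant\;p\max(1,\alpha_k^2)\,E_k .
\end{aligned}
\end{equation}
The factor $p\max(1,\alpha_k^2)$ is below $\beta^2$ for all large $k$. Hence
$(1-p)u_k^2\leqslant E_k=O(\beta^{2k})$.
\end{proof}

The second lemma supplies the basis.

\begin{lemma}\label{lem:diag}
Let $\V,\B\in\Sy^n$ satisfy $\ze\preceq\V\preceq\I\preceq\B$ and
$\fix(\V)\cap\fix(\B)=\{\ze\}$. Then $\V\B^{-1}$ and $\B^{-1}\V$ are
diagonalizable over $\RR$, with eigenvalues in $[0,1)$.
\end{lemma}

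\begin{proof}
The matrix $\B-\V=(\B-\I)+(\I-\V)$ is a sum of two positive semidefinite
matrices whose kernels meet only in $\ze$, so it is positive definite. Thus
$\ze\preceq\V\prec\B$, and the symmetric matrix $\bS=\B^{-1/2}\V\B^{-1/2}$
satisfies $\ze\preceq\bS\prec\I$. The claim follows from the spectral theorem,
since
\begin{equation}\label{similar}
\V\B^{-1}=\B^{1/2}\,\bS\,\B^{-1/2},\qquad
\B^{-1}\V=\B^{-1/2}\,\bS\,\B^{1/2}.
\end{equation}
\end{proof}

\subsection{Linear convergence}
The case $\alpha_k\to1$ of the next statement is \cite[Theorem~3.5]{SC}.

\begin{theorem}\label{thm:main}
Let $\W\in\Sy^n$ and $\A$ satisfy Assumption~\ref{ass}, and let
$\limsup_k|\alpha_k|\leqslant1$. Consider either \eqref{pnp} with
$0<\gamma<1/\lambda_{\max}(\A^\top\A)$, or \eqref{red} with $\lambda>0$ and
$L\geqslant1$. Then $\{\x_k\}$ converges globally and linearly, and its limit
depends neither on the initialization nor on $\{\alpha_k\}$.
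\end{theorem}

\begin{proof}
By \eqref{gradprox}, both algorithms take the form
\[
\x_{k+1}=\bP\big(\x_k+\alpha_k(\x_k-\x_{k-1})\big)+\q\qquad(k\geqslant1),
\]
with the following data:
\begin{equation}\label{table}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
 & \V & \B & \bP & \q\\ \hline
\texttt{PnP} & \W & (\I-\gamma\A^\top\A)^{-1} & \V\B^{-1} & \gamma\W\A^\top\bb\\
\texttt{RED} & \theta\W+(1-\theta)\I & \I+\mu\A^\top\A & \B^{-1}\V &
\mu\B^{-1}\A^\top\bb
\end{array}
\end{equation}
Since $0<\theta\leqslant1$, both rows have $\ze\preceq\V\preceq\I$ and
$\fix(\V)=\fix(\W)$. Since $\ze\prec\I-\gamma\A^\top\A\preceq\I$ and
$\gamma,\mu>0$, both rows have $\I\preceq\B$ and $\fix(\B)=\ker(\A)$. By
Lemma~\ref{lem:diag}, $\RR^n$ has a basis of eigenvectors of $\bP$, with
eigenvalues in $[0,1)$.

In particular, $\x^*=\bP\x^*+\q$ has a unique solution, and the error
$\e_k=\x_k-\x^*$ satisfies
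\begin{equation}\label{error}
\e_{k+1}=\bP\big(\e_k+\alpha_k(\e_k-\e_{k-1})\big).
\end{equation}
Each coordinate of $\e_k$ in the eigenbasis obeys \eqref{scalar}, with $p$ the
corresponding eigenvalue. By Lemma~\ref{lem:scalar}, $\|\e_k\|_2=O(\beta^k)$ for
every $\beta\in(\sqrt{\rho(\bP)},1)$.
\end{proof}

This completes the proof of the main result. Since $\{\alpha_k\}$ is bounded,
the auxiliary iterates $\y_k$ and $\bv_k$ also converge linearly, to $\x^*$ and
$\V\x^*$ respectively.

The threshold $\sqrt{\rho(\bP)}$ is already implicit in \cite{SC}, as the
spectral radius of the limiting block matrix. Because \eqref{energy} holds at
every step, we also obtain a bound with no unspecified constant.

\begin{corollary}\label{cor:explicit}
In the setting of Theorem~\ref{thm:main}, suppose that $|\alpha_k|\leqslant1$
for all $k$, and let $\B$ and $\bP$ be as in \eqref{table}. Then, for all
$k\geqslant1$,
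\begin{align*}
\|\x_k-\x^*\|_{\B^{-1}}&\leqslant\rho(\bP)^{k/2}\,\|\x_0-\x^*\|_{\B^{-1}}
&&\text{for \eqref{pnp}},\\
\|\x_{k+1}-\x^*\|_{\B}&\leqslant\rho(\bP)^{k/2}\,\|\x_1-\x^*\|_{\B}
&&\text{for \eqref{red} with }\alpha_1=0.
\end{align*}
In particular, these bounds hold for \texttt{PnP-FISTA} and \texttt{RED-APG}
with the denoiser $\W_{\mathtt{SYM}}$ whenever $\A\one\neq\ze$.
\end{corollary}

\begin{proof}
Consider \eqref{pnp}. By \eqref{similar} and \eqref{error}, each coordinate
$u_k$ of $\B^{-1/2}\e_k$ in an orthonormal eigenbasis of $\bS$ obeys
\eqref{scalar} for some $p\in[0,\rho(\bP)]$. As $\y_1=\x_0$, we have $u_1=pu_0$,
and so $E_1=p(1-p)u_0^2$. Now \eqref{energy} gives
\[
(1-p)u_k^2\leqslant E_k\leqslant p^k(1-p)u_0^2 .
\]
Divide by $1-p$ and sum over the coordinates. For \eqref{red}, the condition
$\alpha_1=0$ gives $\e_2=\bP\e_1$, and the same argument applies to
$\B^{1/2}\e_{k+1}$. The last assertion follows from
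Proposition~\ref{prop:kernel}, because in \eqref{beck} we have $\alpha_1=0$ and
$1\leqslant t_k<t_{k+1}$, so that $0\leqslant\alpha_k<1$.
\end{proof}

\subsection{Extension to nonsymmetric \texorpdfstring{$\W$}{W}}\label{sec:nonsym}
Suppose that $\D\W$ is symmetric for some $\D\succ\ze$. This is the case for
$\W_{\mathtt{NLM}}$, with $\D=\diag(\K\one)$. The \emph{scaled} algorithms of
\cite{gavaskar,SC} replace $\nabla f$ by $\D^{-1}\nabla f$ in \eqref{pnp}, and
use $\|\x-\bv\|_{\D}$ in place of $\|\x-\bv\|_2$ in the proximal step of
\eqref{red}. A change of variables recovers \cite[Corollary~3.7]{SC} and its
\texttt{RED} counterpart.

\begin{corollary}
Let $\D\succ\ze$ and $\D\W\in\Sy^n$, let Assumption~\ref{ass} hold, and let
$\limsup_k|\alpha_k|\leqslant1$. Then the scaled form of \eqref{pnp} converges
globally and linearly for
$0<\gamma<1/\lambda_{\max}(\D^{-1/2}\A^\top\A\D^{-1/2})$, and so does the scaled
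form of \eqref{red} for $\lambda>0$ and $L\geqslant1$.
\end{corollary}

\begin{proof}
Multiplying all iterates by $\D^{1/2}$ turns the scaled algorithms into
\eqref{pnp} and \eqref{red} for
\[
\widetilde\W=\D^{1/2}\W\D^{-1/2}=\D^{-1/2}(\D\W)\D^{-1/2}\in\Sy^n,\qquad
\widetilde\A=\A\D^{-1/2}.
\]
We have $\sigma(\widetilde\W)=\sigma(\W)$ and
$\ker(\widetilde\A)\cap\fix(\widetilde\W)
=\D^{1/2}\big(\ker(\A)\cap\fix(\W)\big)=\{\ze\}$, so Theorem~\ref{thm:main}
applies.
\end{proof}

\section{Examples}\label{sec:examples}

Both examples use \eqref{pnp} with $\alpha_k=1$ for all $k$, and both can be
checked by hand.

The first shows that the rate $\sqrt{\rho(\bP)}$ cannot be lowered in general.
In the setting of Theorem~\ref{thm:main}, suppose that $p=\rho(\bP)>0$, and
choose $\e_0$ to be an eigenvector of $\bP$ for $p$. Then $\e_1=p\,\e_0$, and
the solution of \eqref{error} is
\[
\e_k=p^{k/2}\cos(k\phi)\,\e_0,\qquad\text{where }\cos\phi=\sqrt p .
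\]
Since $\cos(k\phi)$ does not tend to zero, the error is not $O(\beta^k)$ for any
$\beta<\sqrt p$.

The second shows that the symmetry of $\W$, a standing hypothesis for the main
theorem of \cite{SC}, cannot simply be dropped. Take $\A=(1\;\;1)$, $\bb=0$,
$\gamma=1/4$ and
\[
\W=\begin{pmatrix}0&-8\\0&0\end{pmatrix},\qquad\text{so that}\qquad
\W(\I-\gamma\A^\top\A)=\begin{pmatrix}2&-6\\0&0\end{pmatrix}.
\]
Assumption~\ref{ass} holds because $\sigma(\W)=\{0\}$, and
$\gamma<1/\lambda_{\max}(\A^\top\A)=1/2$. Starting from $\x_0=(1,0)^\top$, we
get $\x_k=(u_k,0)^\top$ with $u_0=1$, $u_1=2$ and $u_{k+1}=2(2u_k-u_{k-1})$. By
induction $u_{k+1}\geqslant2u_k>0$, and the iterates diverge.

\section{Conclusion}

The theorem of Sinha and Chaudhury rests on two facts. Assumption~\ref{ass}
gives $\ze\preceq\V\prec\B$, so the error splits into scalar modes with
$p\in[0,1)$. In each mode, one iteration multiplies the energy
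$(1-p)u_k^2+p(u_k-u_{k-1})^2$ by at most $p\max(1,\alpha_k^2)$. Only the size of
the momentum enters the argument, which is why no limit is required. Linearity
of the denoiser is used to separate the modes, and the proof makes no claim
about nonlinear denoisers.

\end{document}
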